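\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}

\title{Output Feedback Teleoperation without a Delay Bound: Passivity for All Delays and Synchronization over Live, Ordered Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper removes the delay bound from output feedback synchronization of nonlinear teleoperators. Each $n$-degrees-of-freedom robot is driven by a controller with $n+1$ states that measures only position and uses no model information other than gravity. One state is a clock, which slows the controller down when the received data become stale. The closed loop is passive for all measurable delays, including unbounded delays and permanent outages. With a passive operator and environment, the velocities and the position error therefore obey bounds that do not depend on the delays. Suppose also that new data never stop arriving in either direction, and that messages arrive in order or are reordered only over a bounded time. Then free motions synchronize from every initial state, exponentially in the number of completed message exchanges, with constants that depend on the available energy and on the reordering bound. With a sufficiently stiff linear controller spring, viscoelastic contacts converge to exact static force reflection, which no controller can guarantee if one direction stops delivering new data. An example shows that conventional Proportional plus damping control can fail to synchronize, whatever its gains, under delays that grow only logarithmically.
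\end{abstract}

\section{Introduction}\label{sec:intro}

Proportional plus damping (P+d) control couples two robots through a spring and uses local damping to absorb the energy that communication delays create. Let $p$ be the stiffness, $k_m,k_s$ the damping gains, and $\overline d_m,\overline d_s$ bounds on the time-varying delays. If
\begin{equation}\label{eq:classical}
4k_mk_s>p^2(\overline d_m+\overline d_s)^2,
\end{equation}
then the velocities and the position error are bounded under passive interaction and converge to zero in free motion~\cite{Nuno2009,Nuno2011}.

Two approaches obtain these conclusions without velocity sensors. The first uses Immersion and Invariance observers~\cite{Astolfi2010,Sarras2016}. Yang, Constantinescu and Shi~\cite{Yang2018}, whose result is the starting point of this paper, reduce the observer to $n+2$ states per robot. Their observer uses the full robot model and the operator and environment torques. The second approach attaches each robot to a damped virtual system and couples the two virtual systems across the network~\cite{Nuno2018,NunoOrtega2018}. It needs neither the inertia matrices nor force measurements. Both approaches tune the damping to a known delay bound. First-order virtual systems have recently given finite-time convergence with bounded torques, in the absence of delays~\cite{Torres2026}.

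Several methods need less information about the network. The state feedback in~\cite{Wang2020} admits delays whose bound is finite but unknown. Small-gain designs give input-to-output stability for possibly unbounded delays~\cite{Polushin2010}. Energy monitoring enforces passivity under varying delays and packet loss~\cite{Lee2010,Artigas2010}, and event-based control replaces time by a reference that advances with communication events~\cite{Xi2000,Elhajj2001}. To our knowledge, none of these works proves that nonlinear robots synchronize under unbounded delays from position measurements alone, or gives a rate in that setting.

This paper proves both. Its contributions are:
\begin{enumerate}
\item Compared to~\cite{Yang2018,Sarras2016,Nuno2018,NunoOrtega2018}, stability requires only that the delays be measurable. The teleoperator is passive. With a passive operator and environment, its velocities and position error have delay-independent bounds.
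\item Compared to those works and to~\cite{Wang2020}, synchronization does not require that a delay bound exist. After any passive interaction, free motions synchronize if new data keep arriving in both directions and reordering is bounded. The second condition can be enforced by discarding outdated packets. Convergence is exponential in the number of message exchanges, with constants that depend on the energy and reordering bounds.
\item Under the same conditions, and with a sufficiently stiff linear controller spring, viscoelastic contacts converge to static force reflection. The arrival of new data in both directions is necessary for this property, for every controller.
\item Compared to~\cite{Yang2018}, the controller has $n+1$ states instead of $n+2$, and it uses no inertia matrix, Coriolis matrix or force measurement. It admits all P+d gains admitted there, and its clock does not intervene as long as the delays have stayed within their nominal range.
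\end{enumerate}

The design borrows two ideas. Damping injection through a virtual position comes from~\cite{Nuno2018,NunoOrtega2018,Torres2026}. A local clock that waits for its neighbour is the principle of network synchronizers~\cite{Awerbuch1985} and of bounded-staleness computation~\cite{Ho2013}. It is also related to the non-time references in~\cite{Xi2000,Elhajj2001} and to the trade of speed for delay tolerance in~\cite{Jeong2026}. The new steps are an energy inequality in clock time and an estimate showing that the intermittent damping left by the clock still brings the robots to rest.

\section{System Dynamics}\label{sec:dynamics}

Throughout, $i\in\{m,s\}$ labels the master or the slave, and $j$ labels the other robot. The joint positions $q_i\in\mathbb R^n$ obey
\begin{equation}\label{eq:robot}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=f_i+\tau_i .
\end{equation}
Here $\tau_i$ is the control torque. The operator torque $f_m=\tau_h$ and the environment torque $f_s=\tau_e$ are locally integrable in time. The maps $M_i$, $C_i$ and $g_i$ are smooth and have the usual properties:
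\begin{enumerate}[label=P\arabic*.]
\item $M_i=M_i\T$ and $\lambda_{i1}I\preceq M_i\preceq\lambda_{i2}I$, with $\lambda_{i1}>0$.
\item $\dot M_i-2C_i$ is skew symmetric, that is, $\dot M_i=C_i+C_i\T$.
\item $\|C_i(q,x)y\|\le c_i\|x\|\|y\|$ for all $q,x,y$.
\end{enumerate}
The controller does not use the constants in P1 and P3.

Let $d_j(t)$ be the delay of the data sent by side $j$. Transmitted signals are constant before $t=0$. Hence a signal $x_j$ is received as
\[
x_{jd}(t)=x_j(\sigma_j(t)),\qquad \sigma_j(t)=\max\{0,t-d_j(t)\}.
\]
Stability uses the first two of the following assumptions, and convergence uses all four.
\begin{enumerate}[label=A\arabic*.]
\item The delays $d_i:[0,\infty)\to[0,\infty)$ are Borel measurable.
\item The operator and environment are passive: there are $E_h,E_e\ge0$ with $\int_0^t\dot q_m\T\tau_h\le E_h$ and $\int_0^t\dot q_s\T\tau_e\le E_e$ for all $t$.
\item The channels are \emph{live}: $\sigma_m$ and $\sigma_s$ are unbounded.
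\item Reordering is bounded: there is $D\ge0$, unknown to the controller, such that $\sigma_i(t')\ge\sigma_i(t)$ whenever $t'\ge t+D$.
\end{enumerate}
All delays bounded by some $\overline d$ satisfy A3 and A4 with $D=\overline d$. All order-preserving channels satisfy A4 with $D=0$, however long their delays and outages are.

Convergence is studied in two situations, each starting at an arbitrary time $t_0\ge0$.
\begin{enumerate}[label=S\arabic*.]
\item \emph{Free motion:} $f_m=f_s=0$ for $t\ge t_0$.
\item \emph{Viscoelastic contact:} $f_i=-\nabla P_i(q_i)-B_i(t)\dot q_i$ for $t\ge t_0$. The matrices $B_i(t)\succeq0$ are measurable and bounded, the gradients $\nabla P_i$ are globally Lipschitz, and $P_i(q)+\frac{\kappa_0}{2}\|q\|^2$ is convex for some $\kappa_0\ge0$.
\end{enumerate}
Linear springs and flat unilateral elastic walls in joint space satisfy S2 with $\kappa_0=0$, whatever their stiffness.

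\section{Clock-Gated Controller Design}\label{sec:design}

Choose a spring potential $U\in C^2(\mathbb R^n)$ with $U(0)=0$, $\nabla U(0)=0$ and $\nabla^2U\succ0$ everywhere. Every such $U$ is radially unbounded. The basic choice is the \emph{linear spring} $U(z)=\frac\kappa2\|z\|^2$. The choice $U(z)=b(\sqrt{1+\|z\|^2}-1)$ keeps the spring torque below any prescribed $b>0$.

The controller on side $i$ has a virtual position $\theta_i\in\mathbb R^n$ and a clock $\phi_i\in\mathbb R$, and it transmits both. With $z_i=q_i-\theta_i$ and $F_i=\nabla U(z_i)$, it is
\begin{equation}\label{eq:ctrl}
\tau_i=g_i(q_i)-F_i,\qquad \dot\theta_i=\gamma_iv_i,\qquad \dot\phi_i=\gamma_i,
\end{equation}
where
\begin{align}
v_i&=\frac1{k_i}\big[F_i-p(\theta_i-\theta_{jd})\big],\label{eq:v}\\
\gamma_i&=\sat\Big(\frac{\Delta_i+\phi_{jd}-\phi_i}{\delta}\Big),\label{eq:gate}
\end{align}
and $\sat(x)=\min\{1,\max\{0,x\}\}$. The clocks start from $\phi_i(0)=0$, and $\theta_i(0)$ is arbitrary. The positive constants $p,k_i,\Delta_i,\delta$ satisfy $\delta\le\Delta_i$ and
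\begin{equation}\label{eq:gain}
\varrho:=\frac{p\Delta}{2\sqrt{k_mk_s}}<1,\qquad \Delta:=\Delta_m+\Delta_s .
\end{equation}

The gate $\gamma_i$ stops both controller states when the local clock is $\Delta_i$ ahead of the received one. Measured in clock time, the data that the controller acts on are therefore never older than $\Delta_i$.

\begin{rem}\label{rem:gains}
Condition~\eqref{eq:gain} is~\eqref{eq:classical} with the design parameter $\Delta$ in place of the round-trip bound. The condition in~\cite{Yang2018} is
\[
\Big(1-\frac1{\alpha_i}\Big)k_i\ge\overline d_i\omega_i+\frac{\overline d_jp^2}{4\omega_j},\qquad \alpha_i>1,\ \omega_i>0 .
\]
Multiplying its two instances and using the Cauchy--Schwarz inequality gives~\eqref{eq:classical}. All gains allowed in~\cite{Yang2018} thus satisfy~\eqref{eq:gain} with $\Delta_i=\overline d_j+\delta$ and small $\delta$. When $\gamma_i=1$, the torque is
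\begin{equation}\label{eq:pd}
\tau_i=-p(\theta_i-\theta_{jd})-k_i\dot\theta_i+g_i ,
\end{equation}
which is the P+d law evaluated on the virtual positions.
\end{rem}

\begin{rem}\label{rem:order}
On a packet network with finitely many arrivals in each bounded interval, A4 can always be enforced. Let the receiver hold the packet with the largest clock value seen so far. The clock $\phi_j$ is nondecreasing, and $\theta_j$ is constant on every interval on which $\phi_j$ is constant. The held data are therefore those sent at time $\max_{u\le t}\sigma_j(u)$. This time is nondecreasing in $t$, so A4 holds with $D=0$, and A3 is unaffected.
\end{rem}

\section{Stability Analysis}\label{sec:analysis}

Assumption A1 is in force throughout. The analysis uses the energy
\begin{equation}\label{eq:V}
V=\sum_{i}\Big[\tfrac12\dot q_i\T M_i\dot q_i+U(z_i)\Big]+\frac p2\|\theta_m-\theta_s\|^2 .
\end{equation}
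The closed-loop vector field is measurable in $t$ and locally Lipschitz in the past trajectory, in the supremum norm. The contraction principle gives a unique maximal absolutely continuous solution. Differential relations below hold almost everywhere (a.e.).

\subsection{The Clocks}

Communication is measured by counting exchanges. Let $N(t_0,t)$ be the largest $N$ for which there are times $t_0=T_0<\dots<T_N\le t$ such that, for $l=1,\dots,N$, we have $T_l\ge T_{l-1}+\delta$ and
\begin{equation}\label{eq:exchange}
\sigma_m(u),\,\sigma_s(u)\ge T_{l-1}\quad\text{for all }u\in[T_l-\delta,T_l].
\end{equation}
An exchange is thus complete when both sides have held, for $\delta$ seconds, data sent since it began. Assumptions A3 and A4 imply $\sigma_i(t)\to\infty$, and hence $N(t_0,t)\to\infty$.

The clock equations are globally Lipschitz and do not involve the robots. Write $\phi=\min\{\phi_m,\phi_s\}$.

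\begin{lem}\label{lem:clock}
The clocks have the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\phi\le\phi_i\le\phi+\Delta_i$.
\item $\phi(t)\ge\phi(t_0)+\frac\delta2N(t_0,t)$ for $t\ge t_0$.
\item If $d_j(t)\le\Delta_i-\delta$ for both $i$ and all $t\ge t_1$, then $\int_{t_1}^\infty(1-\gamma_i)\le\phi_i(t_1)-\phi(t_1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The clocks are nondecreasing, so $\phi_{jd}\le\phi_j$. Whenever $\phi_i-\phi_j\ge\Delta_i$, the gate $\gamma_i$ is zero. Hence $\phi_i-\phi_j$ cannot rise above $\Delta_i$.

(ii) Let $r=\phi(T_{l-1})$ and suppose that $\phi_i(T_l)<r+\delta/2$. On $[T_l-\delta,T_l]$ we have $\phi_{jd}\ge r$ and $\phi_i<r+\delta/2$. Since $\Delta_i\ge\delta$, this gives $\gamma_i\ge1/2$ there. But $\phi_i(T_l-\delta)\ge r$, so $\phi_i(T_l)\ge r+\delta/2$, a contradiction. Each exchange therefore increases $\phi$ by at least $\delta/2$.

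(iii) Since $\gamma_j\le1$, we have $\phi_{jd}\ge\phi_j-d_j$. So $\gamma_i(t)=1$ whenever $t\ge t_1$ and $\phi_i(t)\le\phi_j(t)$. Thus $\dot\phi=1$ a.e.\ after $t_1$, and $\phi_i(t)\ge\phi(t_1)+t-t_1$. This is the claim.
\end{proof}

The preimage of an interval $\mathcal I$ under $\phi_i$ is an interval, and $\dot\phi_i=\gamma_i$. Hence
\begin{equation}\label{eq:length}
\int_{\{t:\ \phi_i(t)\in\mathcal I\}}\gamma_i\,dt\le|\mathcal I| .
\end{equation}

\subsection{The Energy Balance}

Let $\mathcal D_i=k_i\gamma_i\|v_i\|^2$ be the power dissipated on side $i$, and let
\[
J(t)=\sum_i\int_{\{u\in[0,t]:\ \phi_i(u)\ge\phi(t)-\Delta\}}\mathcal D_i(u)\,du .
\]
Note that $J(0)=0$.

\begin{lem}\label{lem:energy}
The solution exists for all $t\ge0$. For $0\le t_1\le t_2$,
\begin{multline}\label{eq:energy}
V(t_2)+(1-\varrho)\sum_i\int_{t_1}^{t_2}\mathcal D_i\\
\le V(t_1)+\varrho J(t_1)+\sum_i\int_{t_1}^{t_2}\dot q_i\T f_i .
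\end{multline}
\end{lem}

\begin{proof}
We first work on the interval of existence. By P2 and~\eqref{eq:ctrl}--\eqref{eq:v},
\begin{align}
\dot V&=\sum_i\Big\{\dot q_i\T f_i+\dot\theta_i\T\big[p(\theta_i-\theta_j)-F_i\big]\Big\}\notag\\
&=\sum_i\Big\{\dot q_i\T f_i-\mathcal D_i-p\gamma_iv_i\T\!\int_{\sigma_j(t)}^t\gamma_jv_j\,du\Big\}.\label{eq:Vdot}
\end{align}
Let $t_m$ and $t_s$ denote the time arguments of the master and slave signals. Integrating the two delay terms over $[t_1,t_2]$ gives double integrals over the sets
\[
\Omega_i=\{(t_m,t_s):\ t_1\le t_i\le t_2,\ \sigma_j(t_i)\le t_j<t_i\}.
\]
These two sets are disjoint. Let $\Omega$ be the part of their union on which $\gamma_m(t_m)\gamma_s(t_s)>0$. Together, the delay terms contribute at most
\[
X=p\iint_\Omega\|v_m(t_m)\|\,\|v_s(t_s)\|\,\gamma_m(t_m)\gamma_s(t_s)\,dt_m\,dt_s .
\]

Every point of $\Omega$ satisfies both $t_s\ge\sigma_s(t_m)$ and $t_m\ge\sigma_m(t_s)$. One inequality is in the definition of $\Omega_i$, and the other follows from $\sigma_i(t_j)\le t_j<t_i$. Both gates are positive on $\Omega$, so~\eqref{eq:gate} gives
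\[
\phi_i(t_i)<\phi_j(\sigma_j(t_i))+\Delta_i\le\phi_j(t_j)+\Delta_i
\]
for both $i$. That is,
\begin{equation}\label{eq:band}
-\Delta_s<\phi_m(t_m)-\phi_s(t_s)<\Delta_m\quad\text{on }\Omega .
\end{equation}
By~\eqref{eq:length}, the integral of $\gamma_j$ over a section of $\Omega$ with $t_i$ fixed is at most $\Delta$. Moreover, $\max\{t_m,t_s\}\in[t_1,t_2]$ on $\Omega$. With~\eqref{eq:band}, this gives $t_i\le t_2$ and $\phi_i(t_i)\ge\phi(t_1)-\Delta$ for both $i$.

Insert the inequality
\[
p\|v_m\|\|v_s\|\le\frac\varrho\Delta\big(k_m\|v_m\|^2+k_s\|v_s\|^2\big)
\]
in $X$, and integrate the term containing $v_i$ first over $t_j$. The result is
\[
X\le\varrho J(t_1)+\varrho\sum_i\int_{t_1}^{t_2}\mathcal D_i ,
\]
which proves~\eqref{eq:energy}.

With $t_1=0$, P1 gives $V(t)\le V(0)+\sum_i\int_0^t\|f_i\|\sqrt{2V/\lambda_{i1}}$. So $V$ is bounded on bounded intervals. The same then holds for $\dot q_i$, $q_i$, $z_i$ and $\theta_i$, and the solution is global.
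\end{proof}

It is convenient to record dissipation against clock time. Define the measure
\[
\mu(\mathcal I)=\sum_i\int_{\{t:\ \phi_i(t)\in\mathcal I\}}\mathcal D_i\,dt .
\]
It has no atoms, by~\eqref{eq:length}. Under A2, Lemma~\ref{lem:energy} with $t_1=0$ gives
\begin{equation}\label{eq:bounds}
V(t)\le\overline V:=V(0)+E_h+E_e,\qquad \mu(\mathbb R)\le\frac{\overline V}{1-\varrho}.
\end{equation}
If $t_1\le t_2$ and $\phi_i(t_1),\phi_i(t_2)$ lie in an interval $\mathcal I$, then~\eqref{eq:length} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:path}
\int_{t_1}^{t_2}\|\dot\theta_i\|\,dt\le\sqrt{|\mathcal I|\,\mu(\mathcal I)/k_i}.
\end{equation}

\subsection{From Dissipation to the Robot States}

Finite dissipation does not by itself bring the robots to rest. A gate may be closed for arbitrarily long periods, during which the robot oscillates about a frozen $\theta_i$. If the gate then opened only in brief pulses near instants at which $v_i=0$, the oscillation would lose almost no energy. The next lemma finds windows of fixed length on which the gate is not concentrated in such pulses. Set $L=D+\delta$.

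\begin{lem}\label{lem:window}
Assume A4, and let $\phi_i(t_2)-\phi_i(t_1)\ge3L$. Then $[t_1,t_2]$ contains an interval $\mathcal T$ of length $L$ with $\int_{\mathcal T}\gamma_i>0$, on which the probability density $\eta=\gamma_i/\int_{\mathcal T}\gamma_i$ satisfies
\[
\eta\le\frac6\delta,\qquad \int_{\mathcal T}\eta\|v_i\|^2\le\frac2L\int_{t_1}^{t_2}\gamma_i\|v_i\|^2 .
\]
\end{lem}

\begin{proof}
Fix $t$ and let $A=\int_t^{t+L}\gamma_i$. For $t'\in[t+D,t+L]$, A4 gives $\phi_{jd}(t')\ge\phi_{jd}(t)$, while $\phi_i(t')\le\phi_i(t)+A$. The function $\sat$ is nondecreasing and $1$-Lipschitz, so $\gamma_i(t')\ge\gamma_i(t)-A/\delta$. Integration over $t'$ gives $A\ge\delta\gamma_i(t)-A$, that is,
\begin{equation}\label{eq:reverse}
\gamma_i(t)\le\frac2\delta\int_t^{t+L}\gamma_i .
\end{equation}

For $l\ge0$, let $\mathcal T_l=[t_1+lL,t_1+(l+1)L]$ and $A_l=\int_{\mathcal T_l}\gamma_i\le L$. Call $l$ \emph{regular} if $A_{l+1}\le2A_l$. For regular $l$, \eqref{eq:reverse} gives $\gamma_i\le6A_l/\delta$ on $\mathcal T_l$.

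Let $\nu$ be the least integer with $S:=\sum_{l<\nu}A_l\ge2L$. Then $S<3L$, so $\mathcal T_0,\dots,\mathcal T_{\nu-1}$ lie in $[t_1,t_2]$. The indices that are not regular contribute at most $\frac12\sum_{l<\nu}A_{l+1}\le(S+L)/2$ to $S$. The regular indices therefore contribute at least $(S-L)/2\ge L/2$. Among the regular $l<\nu$ with $A_l>0$, choose one that minimizes $A_l^{-1}\int_{\mathcal T_l}\gamma_i\|v_i\|^2$. The interval $\mathcal T_l$ has the stated properties.
\end{proof}

The next lemma says that a mechanical system that is nearly stationary, as seen through a bounded density, is nearly at equilibrium. In its application, $x$ is a displacement, $\pi$ a momentum and $G$ a net elastic torque.

\begin{lem}\label{lem:obs}
For all $L,R>0$ there is $K$ with the following property. Let $x,\pi,G:[0,L]\to\mathbb R^n$ be absolutely continuous, let $w\ge0$ be integrable, and let $0\le\eta\le R$ with $\int_0^L\eta=1$. If, a.e.,
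\begin{equation}\label{eq:obs}
\begin{aligned}
\|\dot x\|&\le R\|\pi\|, & \|\pi\|^2&\le R\,\pi\T\dot x,\\
\|\dot\pi-G\|&\le R\|\pi\|, & \|\dot G\|&\le R\|\pi\|+w,
\end{aligned}
\end{equation}
then
\[
\max_{[0,L]}\big(\|x\|+\|\pi\|+\|G\|\big)\le K\int_0^L\big(\eta\|x\|+w\big).
\]
\end{lem}

\begin{proof}
The hypotheses are invariant under positive scaling of $(x,\pi,G,w)$. If the claim fails, there is a sequence $(x_l,\pi_l,G_l,w_l,\eta_l)$ for which the maximum equals $1$ and the integral tends to $0$.

The functions $x_l$ and $\pi_l$ are uniformly Lipschitz. Also $\|G_l(t)-G_l(t')\|\le R|t-t'|+\int w_l$ with $\int w_l\to0$, so the $G_l$ are equicontinuous. Along a subsequence, $(x_l,\pi_l,G_l)$ converges uniformly to a Lipschitz triple $(x,\pi,G)$ whose maximum is $1$. We may also assume that $\dot x_l\to\dot x$ and $\eta_l\to\eta$ weakly-$*$ in $\mathcal L_\infty$.

The inequalities~\eqref{eq:obs}, in integrated form over any subinterval, pass to the limit. For the second one, this uses the uniform convergence of $\pi_l$ together with the weak-$*$ convergence of $\dot x_l$. Hence the limit satisfies~\eqref{eq:obs} a.e.\ with $w=0$. In addition, $\eta\ge0$, $\int\eta=1$ and $\int\eta\|x\|=0$. So $Z=\{t:x(t)=0\}$ has positive measure.

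The derivative of a Lipschitz function vanishes a.e.\ on its zero set. Thus $\dot x=0$ a.e.\ on $Z$, and the second inequality gives $\pi=0$ a.e.\ on $Z$. Then $\dot\pi=0$ a.e.\ on $Z$, and the third inequality gives $G=0$ a.e.\ on $Z$. The triple therefore vanishes at some time. By~\eqref{eq:obs}, its derivative is bounded by a constant times its norm. Gr\"onwall's inequality, applied forward and backward, makes it identically zero. This contradicts the value of the maximum.
\end{proof}

For the rest of this subsection, assume A2--A4 and one of the following: S1, or S2 with the linear spring and $\kappa>\kappa_0$. In S1, set $P_i=0$ and $B_i=0$. The letter $K$ denotes positive constants that may change from line to line. They depend only on the robots, the controller, $D$, an upper bound on $\overline V$ and, in S2, the constants in that hypothesis.

By~\eqref{eq:bounds}, $\|\dot q_i\|\le K$ and $z_i$ stays in a fixed ball about the origin. On that ball,
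\begin{equation}\label{eq:bilip}
K^{-1}I\preceq\nabla^2U\preceq KI ,
\end{equation}
so $\nabla U$ is bi-Lipschitz there.

Let $\Phi_i(q,\theta)=P_i(q)+U(q-\theta)$, and let $y_i(\theta)$ minimize $\Phi_i(\cdot,\theta)$. In S1, $y_i(\theta)=\theta$. In S2, $\Phi_i(\cdot,\theta)$ is $(\kappa-\kappa_0)$-strongly convex with a Lipschitz gradient, and $y_i$ solves $\nabla P_i(y_i)+\kappa y_i=\kappa\theta$. In both cases $y_i$ is globally Lipschitz. Define the net elastic torque and the local excess energy by
\begin{align*}
G_i&=-\nabla P_i(q_i)-F_i,\\
W_i&=\tfrac12\dot q_i\T M_i\dot q_i+\Phi_i(q_i,\theta_i)-\Phi_i(y_i(\theta_i),\theta_i).
\end{align*}
By P1, together with~\eqref{eq:bilip} in S1 and the properties of $\Phi_i$ in S2, the three quantities
\begin{equation}\label{eq:equiv}
W_i,\quad \|\dot q_i\|^2+\|G_i\|^2,\quad \|\dot q_i\|^2+\|q_i-y_i(\theta_i)\|^2
\end{equation}
are within a factor $K$ of one another. Since $\nabla_q\Phi_i$ vanishes at the minimizer, for $t\ge t_0$ we have
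\begin{align*}
\dot W_i&=-\dot q_i\T B_i\dot q_i-\big[F_i-\nabla U(y_i(\theta_i)-\theta_i)\big]\T\dot\theta_i\\
&\le K\sqrt{W_i}\,\|\dot\theta_i\| .
\end{align*}
Consequently, for $t_0\le u\le t$,
\begin{equation}\label{eq:slow}
\sqrt{W_i(t)}\le\sqrt{W_i(u)}+K\int_u^t\|\dot\theta_i\| .
\end{equation}
This estimate does not involve $t-u$, so it can be carried across an outage of any length.

\begin{lem}\label{lem:key}
Let $\ell=3L+\Delta$. If $\phi(t)\ge\phi(t_0)+\ell$, then
\begin{equation}\label{eq:key}
W_i(t)+\|F_i(t)-p(\theta_i(t)-\theta_j(t))\|^2\le K\mu(\mathcal I_t),
\end{equation}
where $\mathcal I_t=[\phi(t)-\ell,\phi(t)+\ell]$.
\end{lem}

\begin{proof}
Write $\varepsilon=\sqrt{\mu(\mathcal I_t)}$ and $h=p(\theta_i(t)-\theta_j(t))$. By Lemma~\ref{lem:clock}(i), $\phi_i(t)-3L\ge\phi(t_0)+\Delta\ge\phi_i(t_0)$. So there is $t_1\in[t_0,t]$ with $\phi_i(t_1)=\phi_i(t)-3L$.

The clock $\phi_i$ maps $[t_1,t]$ into $\mathcal I_t$, and~\eqref{eq:path} gives
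\begin{equation}\label{eq:short}
\int_{t_1}^t\|\dot\theta_i\|\le K\varepsilon .
\end{equation}
Let $u\in[t_1,t]$ satisfy $\gamma_i(u)>0$. Then $\phi_i(u)-\Delta_i<\phi_{jd}(u)\le\phi_j(t)$, so $\phi_{jd}(u)$ and $\phi_j(t)$ both lie in $\mathcal I_t$. By~\eqref{eq:path}, $\|\theta_{jd}(u)-\theta_j(t)\|\le K\varepsilon$. With~\eqref{eq:v} and~\eqref{eq:short}, this yields
\[
\|F_i(u)-h\|\le k_i\|v_i(u)\|+K\varepsilon .
\]

Take $\mathcal T\subset[t_1,t]$ and $\eta$ from Lemma~\ref{lem:window}. That lemma gives $\int_{\mathcal T}\eta\|v_i\|^2\le K\varepsilon^2$. Since $\eta$ is a probability density that vanishes where $\gamma_i$ does,
\[
\int_{\mathcal T}\eta\,\|F_i-h\|\le K\varepsilon .
\]
In particular, some $u_*\in\mathcal T$ has $\|F_i(u_*)-h\|\le K\varepsilon$. Set $x(u)=q_i(u)-q_i(u_*)$. By~\eqref{eq:bilip} and~\eqref{eq:short},
\[
\|x(u)\|\le K\|F_i(u)-F_i(u_*)\|+K\varepsilon\quad\text{on }\mathcal T,
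\]
and hence $\int_{\mathcal T}\eta\|x\|\le K\varepsilon$.

Let $\pi=M_i\dot q_i$. From~\eqref{eq:robot} and P2,
\[
\dot x=M_i^{-1}\pi,\qquad \dot\pi=G_i+(C_i\T-B_i)\dot q_i .
\]
Also $\|\dot G_i\|\le K(\|\dot q_i\|+\|\dot\theta_i\|)$, and $\|C_i\|\le c_i\|\dot q_i\|\le K$ by P3. Lemma~\ref{lem:obs} thus applies on $\mathcal T$ with $G=G_i$ and $w=K\|\dot\theta_i\|$. Together with~\eqref{eq:short} and~\eqref{eq:equiv}, it gives $W_i(u_*)\le K\varepsilon^2$. Then~\eqref{eq:slow} and~\eqref{eq:short} give $W_i(t)\le K\varepsilon^2$.

By~\eqref{eq:equiv}, $q_i$ is within $K\varepsilon$ of $y_i(\theta_i)$ at both times $u_*$ and $t$. Since $y_i$ is Lipschitz, \eqref{eq:short} implies $\|z_i(t)-z_i(u_*)\|\le K\varepsilon$. Hence $\|F_i(t)-F_i(u_*)\|\le K\varepsilon$, and so $\|F_i(t)-h\|\le K\varepsilon$.
\end{proof}

\subsection{Main Result}

For the linear spring, let $p_e=(1/p+2/\kappa)^{-1}$ be the stiffness of the three controller springs in series.

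\begin{thm}\label{thm:main}
Consider the teleoperator~\eqref{eq:robot}, with P1--P3, under the controller~\eqref{eq:ctrl}--\eqref{eq:gain}. Let $q_i(0)$, $\dot q_i(0)$ and $\theta_i(0)$ be arbitrary, and let the delays satisfy A1.
\begin{enumerate}[label=(\alph*)]
\item \emph{Passivity.} For all $t\ge0$,
\[
V(t)\le V(0)+\int_0^t(\dot q_m\T\tau_h+\dot q_s\T\tau_e).
\]
Under A2, $V\le\overline V=V(0)+E_h+E_e$. Hence $\dot q_m$, $\dot q_s$ and $q_m-q_s$ have bounds that do not depend on the delays. In particular, $\|\dot q_i\|^2\le2\overline V/\lambda_{i1}$ and, for the linear spring, $\|q_m-q_s\|^2\le2\overline V/p_e$.

\item \emph{Synchronization.} Under A2--A4 and S1, $q_m$ and $q_s$ converge to the same constant position, and for $t\ge t_0$
\[
\|\dot q_m\|^2+\|\dot q_s\|^2+\|q_m-q_s\|^2\le K\overline Ve^{-aN(t_0,t)} .
\]
The constants $K,a>0$ depend only on the robots, the controller, $D$ and an upper bound on $\overline V$.

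\item \emph{Force reflection.} Under A2--A4 and S2, with the linear spring and $\kappa>\kappa_0$,
\[
\dot q_i\to0,\quad \tau_h+\tau_e\to0,\quad \tau_h-p_e(q_m-q_s)\to0 .
\]

\item \emph{Nominal operation.} If $d_j(t)\le\Delta_i-\delta$ for both $i$ and all $t\ge t_1$, then $\int_{t_1}^\infty(1-\gamma_i)\le\Delta_i$. If $t_1=0$, then $\gamma_m=\gamma_s=1$ at all times and the torque is~\eqref{eq:pd}.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Apply Lemma~\ref{lem:energy} with $t_1=0$. The bounds follow from P1, the radial unboundedness of $U$, and
\begin{equation}\label{eq:split}
q_m-q_s=z_m+(\theta_m-\theta_s)-z_s .
\end{equation}
For the linear spring, \eqref{eq:split} and the Cauchy--Schwarz inequality give $\|q_m-q_s\|^2\le2V/p_e$.

(b) In S1, $V=W_m+W_s+\frac p2\|\theta_m-\theta_s\|^2$ and $\|F_i\|^2\le KW_i$. Let $r_0=\phi(t_0)$. Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:Vobs}
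V(t)\le K\mu(\mathcal I_t)\quad\text{if }\phi(t)\ge r_0+\ell .
\end{equation}
Let $\Lambda(r)=\mu((r,\infty))$ and fix $r\ge r_0+\ell$. By Lemma~\ref{lem:clock}(ii), $\phi\to\infty$, so $r=\phi(t)$ for some $t\ge t_0$. By Lemma~\ref{lem:clock}(i), $J(t)\le\mu(\mathcal I_t)$, and clock values above $r+\ell$ occur only after time $t$. Lemma~\ref{lem:energy}, with $t_1=t$ and $t_2\to\infty$, now yields
\begin{align*}
(1-\varrho)\Lambda(r+\ell)&\le V(t)+\varrho J(t)\\
&\le K\big[\Lambda(r-\ell)-\Lambda(r+\ell)\big].
\end{align*}
Moving the last term to the left, as in the hole-filling argument of~\cite{Widman1971}, gives
\[
\Lambda(r+\ell)\le\frac{K}{K+1-\varrho}\,\Lambda(r-\ell).
\]
Iteration and~\eqref{eq:bounds} show that there is $a_0>0$ with
\[
\Lambda(r)\le K\overline Ve^{-a_0(r-r_0)}\quad\text{for }r\ge r_0 .
\]
By~\eqref{eq:Vobs}, and by $V\le\overline V$ when $\phi(t)<r_0+\ell$,
\[
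V(t)\le K\overline Ve^{-a_0(\phi(t)-r_0)}\quad\text{for }t\ge t_0 .
\]
The left side of the inequality in (b) is at most $KV$, by P1, \eqref{eq:bilip} and~\eqref{eq:split}. Lemma~\ref{lem:clock}(ii) then gives that inequality with $a=a_0\delta/2$.

Finally, apply~\eqref{eq:path} to consecutive clock intervals of length one. The exponential decay of $\Lambda$ shows that $\dot\theta_i$ is integrable, so $\theta_i$ converges. Since $V\to0$, both robots converge to the common limit of $\theta_m$ and $\theta_s$.

(c) The measure $\mu$ is finite and $\phi\to\infty$, so $\mu(\mathcal I_t)\to0$. Lemma~\ref{lem:key} and~\eqref{eq:equiv} give $\dot q_i\to0$, $G_i\to0$ and $F_i-p(\theta_i-\theta_j)\to0$. Hence $F_m+F_s\to0$ and $f_i-F_i=G_i-B_i\dot q_i\to0$, which gives $\tau_h+\tau_e\to0$. Substituting $z_i=F_i/\kappa$ in~\eqref{eq:split} gives $q_m-q_s-F_m/p_e\to0$, and the last limit follows.

(d) The integral bound follows from Lemma~\ref{lem:clock}(iii) and (i). If $t_1=0$, part (iii) gives $\phi_i(t)=t$, and~\eqref{eq:gate} then gives $\gamma_i=1$.
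\end{proof}

\begin{rem}\label{rem:observer}
The design in~\cite{Yang2018} also supplies an exponentially convergent velocity estimate, and it gives $\dot q_i\in\mathcal L_2$ under arbitrary passive interaction. Theorem~\ref{thm:main} asserts neither property. The second is recovered, for all delays, whenever an estimate $\hat x_i$ with $\dot q_i-\hat x_i\in\mathcal L_2$ is available. Add $-\beta\hat x_i$, with $\beta>0$, to $\tau_i$ and treat it as part of $f_i$ in Lemma~\ref{lem:energy}. Its power is at most $-\frac\beta2\|\dot q_i\|^2+\frac\beta2\|\dot q_i-\hat x_i\|^2$. Under A2, $V$ therefore stays bounded and $\dot q_i\in\mathcal L_2$.
\end{rem}

\section{Examples}\label{sec:examples}

The examples in this section are analytical. No simulations or experiments are reported.

\subsection{Tuning and Convergence Rates}

The simulation in~\cite{Yang2018} uses $p=100$, $k_m=k_s=20$, $\overline d_m=0.2$~s and $\overline d_s=0.1$~s. Keep these gains and take $\delta=0.04$~s, $\Delta_m=0.14$~s and $\Delta_s=0.24$~s. Then $\varrho=0.95$. The gates stay fully open for all delays within those bounds, and the closed loop remains passive however far the bounds are exceeded.

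The exchange count converts delay growth into a convergence rate. Assume A4 and free motion from $t_0=0$. If $d_i(t)\le\overline d(t)$ for a nondecreasing function $\overline d$, then equally spaced times in~\eqref{eq:exchange} give
\[
N(0,t)\ge\Big\lfloor\frac{t}{\overline d(t)+\delta}\Big\rfloor .
\]
If $d_i(t)\le d_0+\alpha t$ with $0<\alpha<1$, one may instead take $T_l=\delta+(T_{l-1}+d_0)/(1-\alpha)$, so $N(0,t)$ grows at least logarithmically. Theorem~\ref{thm:main}(b) then gives the following rates. In each row, $c>0$ depends on the constants in the theorem and on the delay envelope.

\begin{center}
\begin{tabular}{ll}
\hline
Delays & Velocities and position error\\
\hline
bounded, bound unknown & $O(e^{-ct})$\\
$O(\ln t)$ & $O(e^{-ct/\ln t})$\\
$O(t^\alpha)$, $0<\alpha<1$ & $O(e^{-ct^{1-\alpha}})$\\
$\le d_0+\alpha t$, $0<\alpha<1$ & $O(t^{-c})$\\
\hline
\end{tabular}
\end{center}

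\subsection{Failure without the Clock}

Theorem~\ref{thm:main} cannot be obtained by a finer analysis of the controller in~\cite{Yang2018}. With an exact initial velocity estimate, that controller coincides with state feedback P+d control, to which the next result applies.

\begin{prop}\label{prop:fail}
Let both robots be free unit masses with $n=1$. Use either $\tau_i=-p(q_i-q_{jd})-k_i\dot q_i$, or the controller~\eqref{eq:ctrl}--\eqref{eq:v} with the linear spring and with $\gamma_i$ replaced by $1$. For any positive gains, there are an initial state and live, order-preserving channels with $d_i(t)=O(\ln t)$ for which $q_m-q_s$ does not converge to zero.
\end{prop}

\begin{proof}
Let $u_0=0$ and $u_{l+1}=u_l+h_l$, and set $\sigma_i(t)=u_l$ on $[u_l,u_{l+1})$. On this interval, each side is a linear system driven by a constant received position. Its characteristic polynomial is $\lambda^2+k_i\lambda+p$ for the first controller, and
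\[
k_i\lambda^3+(\kappa+p)\lambda^2+\kappa k_i\lambda+\kappa p
\]
for the second. Both are Hurwitz. At the equilibrium, the velocity is zero and each position coordinate equals the received position.

The joint state at the times $u_l$ therefore obeys $\xi_{l+1}=(Q+R_l)\xi_l$. The matrix $Q$ sets the velocities to zero and replaces the positions on each side by the position transmitted by the other side. Thus $\|Q\|_\infty=1$, while $\|R_l\|_\infty\le K_1e^{-a_1h_l}$ for some $K_1,a_1>0$. Take $h_l=h_0+(2/a_1)\ln(l+1)$, with $h_0>0$ so large that $\sum_l\|R_l\|_\infty\le1/4$.

Start at rest, with the master positions equal to $1$ and the slave positions equal to $-1$. Then $Q\xi_0=-\xi_0$, and expanding the matrix product gives
\[
\|\xi_l-(-1)^l\xi_0\|_\infty\le e^{1/4}-1<\tfrac12 .
\]
Hence $|q_m(u_l)-q_s(u_l)|>1$ for all $l$. Since $u_l\ge lh_0$, the delays are at most $h_0+(2/a_1)\ln(1+t/h_0)$.
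\end{proof}

\subsection{Necessity of Live Channels}

\begin{prop}\label{prop:live}
Suppose that A3 fails, and fix $p_e>0$. Consider any deterministic causal controllers that use only local measurements and received data, and that yield unique global closed-loop solutions. They cannot achieve the limits in Theorem~\ref{thm:main}(c) for all interactions satisfying A2 and S2 with $\kappa_0=0$. This holds even if they measure velocities and forces.
\end{prop}

\begin{proof}
By symmetry, assume that $\sigma_s\le T$. Fix the initial state. For $b\in\mathbb R^n$, let $\tau_h=-q_m$ at all times. Let $\tau_e=-q_s$ before $t_0=T+1$, and $\tau_e=b-q_s$ afterwards. These interactions satisfy A2, and they satisfy S2 with $\kappa_0=0$.

Until $t_0$, the motion does not depend on $b$. The master never receives data sent after $T$, so $q_m$ does not depend on $b$ at any time. But the limits in Theorem~\ref{thm:main}(c) read $b-q_m-q_s\to0$ and $q_m+p_e(q_m-q_s)\to0$. They imply $q_m\to p_eb/(1+2p_e)$, which depends on $b$.
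\end{proof}

Among channels with bounded reordering, A3 is therefore necessary and sufficient for static force reflection to be achievable. One fixed tuning of~\eqref{eq:ctrl} achieves it on all live channels in this class.

\section{Conclusions}\label{sec:conclusions}

One scalar clock per robot turns the delay bound in the P+d damping condition into a design parameter. The resulting position-only controller has $n+1$ states per side, uses only the gravity model, and is passive for all measurable delays. With passive interaction and live channels with bounded reordering, it synchronizes free motions exponentially in the number of exchanges. Under the same conditions, a sufficiently stiff linear spring gives static force reflection in viscoelastic contact.

The design has costs. Motion slows when the network degrades, and during a long outage each robot is held by an undamped spring to an essentially fixed virtual position. The static stiffness is $p_e$, which approaches $p$ only as $\kappa$ grows. Convergence is global, but the constants in the rate depend on the energy bound. Uncertain gravity and sampled local measurements are not treated here.

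\end{document}
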